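# On the Best-Case Runtime of MMAS ACO Algorithms on Pseudo-Boolean Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ant systems MMAS and MMAS\* reinforce the best-so-far solution in every iteration, and only MMAS accepts solutions of equal fitness. We ask how fast they can be on a function of $n$ bits with a unique optimum. For evaporation factor $\rho=n^{-\alpha}$, where $\alpha>1/2$ is constant, we show that the smallest median runtime of MMAS over all such functions is $\Theta(\sqrt{n/\log n}/\rho)$. On every such function, MMAS\* needs expected time $\Omega(n\log n)$ for all $\rho$, and $\Omega(n/(\sqrt\rho\,\log^{3/2}(2/\rho)))$ if $1/\rho$ is polynomially bounded. Up to one more logarithmic factor in the second bound, the same holds for MMAS on strictly monotone functions. Hence, for $1/2<\alpha<1$, accepting ties improves the best possible median runtime by a polynomial factor, and OneMax is polynomially harder for MMAS than an easiest function.

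## 1 Introduction

Ant Colony Optimization (ACO) differs from simple Evolutionary Algorithms (EAs) by keeping a memory of earlier solutions in its pheromone values. The evaporation factor $\rho$ controls the length of this memory. A basic task of runtime analysis is to determine what the memory makes possible and what it costs.

For the (1+1) EA, the limits are well understood. OneMax is an easiest function with a unique optimum, so all these functions require expected time $\Omega(n\log n)$ (Doerr, Johannsen, and Winzen, 2012). The underlying domination argument already fails for the compact genetic algorithm (Doerr, 2021), and algorithms that learn a distribution call for other methods.

Gutjahr and Sebastiani (2008) and Neumann, Sudholt, and Witt (2007, 2009) analyzed variants of the MAX-MIN ant system (Stützle and Hoos, 2000) that always reinforce the best-so-far solution. MMAS\* replaces this solution only by a better one, whereas MMAS also accepts ties. For functions with a unique optimum and $\rho=1/\mathrm{poly}(n)$, Neumann, Sudholt, and Witt (2007) gave the lower bound $\Omega((\log n)/\rho)$. They left open a bound of $\Omega(n\log n)$ even for OneMax. Kötzing, Neumann, Sudholt, and Wagner (2011) proved the upper bound $O(n\log n+n/\rho)$ for OneMax and observed experimentally that other linear functions can be slightly easier. Tight bounds on OneMax are known for iteration-best reinforcement with small $\rho$ (Neumann, Sudholt, and Witt, 2010; Sudholt and Witt, 2019). There, however, every update uses a fresh solution. With best-so-far reinforcement, the fitness function also decides how long each solution is rewarded.

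In this paper, we study the best case over all functions with a unique optimum. For $\rho=1/\mathrm{poly}(n)$, both algorithms need $\Omega(\sqrt{n/\log n}/\rho)$ steps. Our main construction shows that MMAS attains this bound for $\rho=n^{-\alpha}$ and every constant $\alpha>1/2$. The function is obtained by the probabilistic method and depends on $\rho$. The upper bound holds with probability $1-o(1)$; we do not claim it in expectation. For constant $\alpha\le1/2$, the bound cannot be attained.

We also show that strict replacement has a price on every function. MMAS\* accepts at most about $\sqrt\rho$ solutions per step on average, and therefore needs $n/\sqrt\rho$ steps up to logarithmic factors if $\rho=1/\mathrm{poly}(n)$. This leads to the bound $\Omega(n\log n)$ for all $\rho$ and all functions with a unique optimum. The argument extends to MMAS on strictly monotone functions.

The paper is organized as follows. Section 2 defines the algorithms. Section 3 proves the lower bounds, and Section 4 constructs an asymptotically easiest function for MMAS. Section 5 lists what remains open.

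## 2 Algorithms

We maximize functions $f\colon\{0,1\}^n\to\mathbb R$. On the usual chain construction graph, the pheromones are described by a vector $p\in[1/n,1-1/n]^n$. An ant sets bit $i$ to 1 with probability $p_i$, independently of the other bits. We denote this distribution by $\mu_p$ and the sum of the entries of a vector $x$ by $|x|$.

**Algorithm 1 (MMAS\*)**

1. Set $p_i:=1/2$ for all $i$.
2. Construct $x$ according to $\mu_p$.
3. If $x$ is the first solution or $f(x)>f(y)$, accept it, i.e., set $y:=x$.
4. Set $p:=(1-\rho)p+\rho y$ and cut each entry to $[1/n,1-1/n]$.
5. Go to 2.

**Algorithm 2 (Acceptance condition for MMAS)**

- If $x$ is the first solution or $f(x)\ge f(y)$, set $y:=x$.

A *step* is one execution of lines 2–4. The *optimization time* $T$ is the number of steps until an optimum is constructed. Both algorithms are invariant under complementing bit positions, so a unique optimum may be taken to be $1^n$. We assume that $n$ is large and abbreviate "with probability $1-o(1)$" by w.h.p. All lower bounds are uniform in $f$.

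After $d$ updates with the same $y$, the pheromone vector is obtained by cutting

$$(1-\delta(d))\,p+\delta(d)\,y,\qquad\text{where }\delta(d):=1-(1-\rho)^d\le\rho d. \tag{1}$$

The cut changes each entry by at most $\delta(d)/n$.

We use Hoeffding's inequality and the following Chernoff bounds. If $Z$ is a sum of independent indicators with $EZ\le R$, then $\Pr(Z\le EZ-a)\le e^{-a^2/(2R)}$ and, for $a\le R$, $\Pr(Z\ge EZ+a)\le e^{-a^2/(3R)}$. We also use a standard waiting-time bound. The probability that an event keeps failing to occur while its conditional probabilities in successive steps add up to $a$ is at most $e^{-a}$.

## 3 Lower Bounds

### 3.1 General Results

The fitness function influences a run only by deciding which solutions are accepted. The *schedule* of the first $t$ steps is the set of accepting steps among $2,\dots,t$. A *blind run* ignores $f$ and follows a fixed schedule. In a blind run, the bits evolve independently, and each is symmetric under exchanging 0 and 1.

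The next lemma is a form of the counting argument from black-box complexity (Droste, Jansen, and Wegener, 2006; Teytaud and Gelly, 2006).

**Lemma 1** *Suppose that an event concerning the first $t$ steps has probability at most $\zeta$ in every blind run, and let $\mathcal S$ be a set of schedules. For MMAS and MMAS\* on any function, the probability that the event occurs and the schedule lies in $\mathcal S$ is at most $|\mathcal S|\zeta$.*

**Proof:** Draw an independent uniform number in $[0,1]$ for each step and bit, and set the bit to 1 if this number is at most its pheromone. Use the same numbers for all runs. The real run then equals the blind run with the same schedule, and the union bound applies. ∎

For large $\rho$, random fluctuations drive many pheromones to the wrong border. Sudholt and Witt (2019) exploited this effect for iteration-best reinforcement on OneMax. Lemma 1 shows that no fitness function can prevent it.

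**Theorem 1** *Let $f$ have a unique optimum. For MMAS and MMAS\*, w.h.p. $T>n/2$. If $\rho\ge7\sqrt{(\ln n)/n}$, then w.h.p. $T>(n\ln n)/2$.*

**Proof:** Each solution of a blind run is uniformly distributed. Lemma 1 gives $\Pr(T\le n/2)\le 2^{n/2}\,n\,2^{-n}=o(1)$.

For the second claim, let $t_0:=\lceil2(\ln n)/\rho^2\rceil\le n/20$. Call bit $i$ *locked* if $p_i=1/n$ and $y_i=0$. It stays locked as long as the ants set it to 0.

Consider one bit of a blind run, first without borders. Accepting a solution and reinforcing it $d$ times multiplies the expectation of $p_i(1-p_i)$ by

$$1-\delta(d)^2\le(1-\rho)^d(1+\rho d)\le(1-\rho^2)^d.$$

After $t_0$ steps, this expectation is at most $n^{-2}/4$. By Markov's inequality, $p_i$ has left $[1/n,1-1/n]$ with probability at least $1-1/n$. The first exit is downwards in half of the cases, and in the run with borders the bit then becomes locked. So it is locked after step $t_0$ with probability at least $(1/2-1/n)(1-t_0/n)\ge0.45$.

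By Hoeffding's inequality, fewer than $n/5$ bits are locked with probability at most $e^{-n/8}$. There are at most $2^{n/20}$ schedules, so w.h.p. the real run has at least $n/5$ locked bits as well. Independently, each of them is never set to 1 in the next $\lceil(n\ln n)/2\rceil$ steps with probability $\Omega(n^{-1/2})$. W.h.p. this happens for some bit. ∎

For small $\rho$, we follow the sum of the pheromones, as Droste (2006) did for the frequencies of the compact genetic algorithm.

**Theorem 2** *Let $f$ have a unique optimum and let $\rho\ge e^{-n/20}$. For MMAS and MMAS\*, w.h.p.*

$$T\ge\frac1{8\rho}\sqrt{\frac{n}{\ln(n/\rho)}}.$$

**Proof:** Let $\lambda:=\sqrt{n\ln(n/\rho)}$, so $1\le\lambda<n/4$. A new solution satisfies $|x|\le|p|+\lambda$ except with probability $(\rho/n)^2$. W.h.p. this holds throughout the first $n/(8\rho\lambda)$ steps.

An update changes $|p|$ by $\rho(|y|-|p|)$, up to an error of at most $\rho$ from the borders. It therefore preserves the inequality $|y|-|p|\le\lambda$, as $(1-\rho)\lambda+\rho\le\lambda$. Consequently, $|p|$ grows by at most $2\rho\lambda$ per step, and all these solutions have at most $3n/4+\lambda<n$ ones. ∎

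### 3.2 Strict Replacement and Monotone Functions

Lemma 1 becomes much stronger if acceptances are rare. An improvement typically halves the probability of the next improvement, and we show that the pheromones restore this probability only slowly.

Let $L:=\ln(e/\rho)$. A function is *strictly monotone* if changing a 0 to a 1 always increases its value. Up to complementing bits, this covers all linear functions with non-zero weights.

**Theorem 3** *On every function and for every $\rho$, the expected number of acceptances of MMAS\* in the first $t$ steps is $O(L+t\sqrt{\rho L})$.*

*For MMAS on a strictly monotone function and $\rho=1/\mathrm{poly}(n)$, the expected number of acceptances in the first $t$ steps that occur before $|p|$ first exceeds $2n/3$ is $O(L^2+t\sqrt{\rho L^3})$.*

**Proof:** Let $N$ be the number in question. Set $\kappa:=1/4$ for MMAS\* and $\kappa:=1/(64L)$ for MMAS. We show

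$$EN=O\big((L+t\sqrt{\rho L})/\kappa\big). \tag{2}$$

Let $w:=\lceil\sqrt{L/\rho}\rceil$ and $\theta:=10w\rho/\kappa$. We may assume $w\rho\le1/2$, since otherwise (2) follows from $N\le t$.

Condition on the history before a counted acceptance and on the fact that this step accepts. Let $\mu=\mu_p$, let $A$ be the set of acceptable solutions, and let $q:=\mu(A)$. The new $y$ has distribution $\mu(\cdot\mid A)$. Denote by $A_y\subseteq A$ the set of solutions that are acceptable afterwards.

*The acceptable set shrinks.* Let $v$ be the largest fitness value with $\mu(f\ge v)\ge q/2$, and let $A^+:=\{x\mid f(x)>v\}$. Then $\{f\ge v\}\subseteq A$ and $\mu(A^+)<q/2$. We claim that, if $q\ge\theta$,

$$\Pr(A_y\subseteq A^+)\ge2\kappa. \tag{3}$$

For MMAS\*, it suffices that $f(y)\ge v$, which has probability at least $1/2$.

For MMAS, it suffices that $y\in A^+$. We refine the comparison of Hamming neighbors by Neumann, Sudholt, and Witt (2007, Theorem 6). Since $|p|\le2n/3$, the solutions with fewer than $n/4$ zeros have total probability at most $e^{-n/72}\le q/4$. Changing any zero of a solution with $f(x)\ge v$ leads into $A^+$. Hence

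$$\frac q{16}\le\sum_{x:\,f(x)\ge v}\mu(x)\frac{n-|x|}{n}\le\sum_{z\in A^+}\mu(z)W(z),\qquad W(z):=\sum_i z_i\,\frac{1-p_i}{np_i}.$$

Under $\mu$, the terms of $W$ are independent, lie in $[0,1]$, and have total expectation at most 1. Thus $E_\mu e^W\le e^{e-1}<6$. From $W\le L+e^{W-L}$ we get $q/16\le L\mu(A^+)+6\rho/e$. As $q\ge\theta\ge640\rho$, this implies $\mu(A^+)\ge q/(32L)$ and proves (3).

*The probability recovers slowly.* We use the Fourier expansion for product measures (O'Donnell, 2014). The functions

$$\chi_I(x)=\prod_{i\in I}\frac{x_i-p_i}{\sqrt{p_i(1-p_i)}},\qquad I\subseteq\{1,\dots,n\},$$

form an orthonormal basis for $\mu$. Under $\mu_{(1-\delta)p+\delta y}$, the expectation of $\chi_I$ is $\delta^{|I|}\chi_I(y)$. For a fixed $C\subseteq A$, let $g_k$ be the degree-$k$ part of its indicator. Then

$$\mu_{(1-\delta)p+\delta y}(C)=\mu(C)+\sum_{k\ge1}\delta^kg_k(y).$$

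Parseval's identity gives $E_\mu g_k^2\le\mu(C)\le q$. As $y$ has distribution $\mu(\cdot\mid A)$, it follows that $E\,g_k(y)^2\le1$. Therefore

$$E\sup_{0\le\delta\le w\rho}\big|\mu_{(1-\delta)p+\delta y}(C)-\mu(C)\big|\le\sum_{k\ge1}(w\rho)^k\le2w\rho.$$

Let $q^+$ be the largest probability of $A_y$ after between 1 and $w$ updates with $y$. We apply the last inequality to $A$ and $A^+$. By (1), the borders change any probability by at most $w\rho$. Since $5w\rho=\kappa\theta/2$, we always have $Eq^+\le q+\kappa\theta/2$. If $q\ge\theta$, then (3) improves this to $Eq^+\le(1-\kappa)q+\kappa\theta/2$.

*Summing over acceptances.* Let $\varphi(q):=\ln(q+\theta)$. By concavity,

$$E\big(\varphi(q)-\varphi(q^+)\big)\ge\frac{q-Eq^+}{q+\theta}\ge\frac\kappa4-\frac{3\kappa}4\,\mathbf 1_{q<\theta}.$$

Write $q_j$ and $q_j^+$ for the values at the $j$-th acceptance. We have $q_{j+1}\le q_j^+$ unless the two acceptances are more than $w$ steps apart, which happens at most $t/w$ times. The range of $\varphi$ on $[0,1]$ has length $O(L)$, so

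$$\sum_{j\le N}\big(\varphi(q_j)-\varphi(q_j^+)\big)=O(L(1+t/w))$$

as an upper bound. The expected number of acceptances with $q_j<\theta$ is at most $\theta t$. Whether an acceptance is counted is known before its solution is revealed. Taking expectations gives $\kappa\,EN/4\le O(L(1+t/w))+3\kappa\theta t/4$, which is (2). ∎

**Theorem 4** *Let $\rho=1/\mathrm{poly}(n)$. On every function with at most $2^{n/2}$ optima, MMAS\* needs $\Omega(n/(\sqrt\rho\,L^{3/2}))$ steps with probability at least $9/10$. On every strictly monotone function, MMAS needs $\Omega(n/(\sqrt\rho\,L^{5/2}))$ steps with probability at least $9/10$.*

**Proof:** With $\kappa$ and $N$ as above, let $t:=\lfloor c\kappa n/(\sqrt\rho\,L^{3/2})\rfloor$ for a small constant $c\le1/40$. By (2) and Markov's inequality, $N\le N_0:=n/(20L)$ with probability at least $19/20$. The number of schedules with at most $N_0$ elements is at most

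$$\rho^{-N_0/2}(1+\sqrt\rho)^t\le e^{N_0L/2+t\sqrt\rho}\le e^{n/20}.$$

Call a step *exceptional* if it constructs an optimum or starts with $|p|>2n/3$. In a blind run, a given step is exceptional with probability at most $2^{-n/2}+e^{-n/18}$, by Hoeffding's inequality. If $N\le N_0$ and the first exceptional step is among the first $t$ steps, then the schedule up to that step has at most $N_0$ elements. By Lemma 1 and a union bound over the steps, this has probability at most $2te^{n/20-n/18}=o(1)$. ∎

**Corollary 1** *For every $\rho\in(0,1]$, the expected optimization time is $\Omega(n\log n)$ for MMAS\* on every function with a unique optimum, and for MMAS on every strictly monotone function.*

**Proof:** Theorem 1 covers $\rho\ge7\sqrt{(\ln n)/n}$. For smaller $\rho\ge n^{-3}$, Theorem 4 gives $\Omega(n^{6/5})$. For $\rho<n^{-3}$, all pheromones stay below $2/3$ for $n^2$ steps, and w.h.p. these steps miss the optimum. ∎

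## 4 An Easiest Function for MMAS

Theorem 2 may look wasteful. To match it, the best-so-far solution has to stay far ahead of the pheromones. Such a solution is usually hard to replace, and rewarding it for a long time also fixes its wrong bits. We show that a suitable sequence of plateaus avoids this problem.

**Theorem 5** *Let $1/2<\alpha_0\le\alpha$ be constants and $n^{-\alpha}\le\rho\le n^{-\alpha_0}$. There is a function with a unique optimum, depending on $n$ and $\rho$, on which the optimization time of MMAS is w.h.p. $O(\sqrt{n/\log n}/\rho)$.*

We split the string into a short *clock* and a long *payload*. Each plateau is slightly denser where the payload has more ones, so accepting ties pushes the payload towards the optimum. Entering the next plateau requires a clock bit whose pheromone is very small. Once this bit is rewarded, the probability of the new plateau rises quickly. As a result, no single solution is rewarded for long.

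### 4.1 The Function

Choose a constant $0<\varepsilon\le1/100$ with $\rho\le n^{-1/2-10\varepsilon}$. Let $\ell:=\ln n$ and

$$b:=\frac{\varepsilon^2}{\alpha+2},\quad B:=\Big\lceil\frac{2\alpha+4}{b}\Big\rceil,\quad m:=\lceil(1/2+\varepsilon)\ell\rceil,\quad\beta:=\frac{3B}{\varepsilon\ell},\quad\gamma:=\rho n^{1/2+5\varepsilon}\le n^{-5\varepsilon}.$$

The clock consists of the first $J:=\lceil(\pi/2)\sqrt{n/(b\ell)}\rceil$ bits. The other $M:=n-J$ bits form the payload, and $Z(x)$ is the number of zeros among them. For $0<h<M$, define

$$V(h):=h(1-h/M),\qquad\Delta(h):=\sqrt{b\ell V(h)},\qquad u(h):=\sqrt{\frac M{b\ell}}\,\arcsin\Big(1-\frac{2h}M\Big)-2B.$$

The function $u$ measures progress. It satisfies $u(M/2)=-2B$ and $u'=-1/\Delta$. Let $K:=\lceil u(n^{0.4})\rceil$. Integrating $u'$ shows that $J-K=\Theta(n^{0.2}/\sqrt\ell)$.

For $0\le k\le K+B$, define $h_k$ by $u(h_k)=k$. Put $\beta_0:=\beta$ and $\beta_k:=1$ for $k\ge1$, and let

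$$s_k:=\frac{\beta_kb\ell}{\Delta(h_k)},\qquad w_k(x):=\gamma\,e^{-s_k(Z(x)-h_k)}.$$

The $s_k$ increase with $k$ and are $O(n^{-0.19})$.

Draw an independent uniform $U_x\in[0,1]$ for each search point. We say that $x$ is on *level* $k$ if it begins with $1^k0^m$ and $U_x\le w_k(x)$. Let $g(x)$ be the level of $x$, or $-1$ if there is none. Finally,

$$f(x):=\begin{cases}n+|x|&\text{if $x$ has at most $n^{0.45}$ zeros,}\\ g(x)&\text{otherwise.}\end{cases}$$

The unique optimum is $1^n$. We prove the runtime bound w.h.p. over both the $U_x$ and the run. By averaging, it then holds for some fixed choice of the $U_x$. The runs on $f$ and $g$ agree until a solution with at most $n^{0.45}$ zeros appears, so we first study $g$.

### 4.2 An Idealized Process

Write $r_i:=1-p_i$ and let $R$ be the sum of the $r_i$ over the payload. We abbreviate $u=u(R)$ and $\Delta=\Delta(R)$. A *state* consists of the pheromones and the level $k$ of the best-so-far solution. It is *regular* if

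$$0\le k<K,\qquad k-3B\le u\le k+2,\qquad r_i\le2/3\text{ for all payload bits.}$$

In a regular state, $(1-o(1))n^{0.4}\le R\le(1/2+o(1))M$. Moreover, $\Delta(h)=(1+o(1))\Delta$ whenever $u(h)=u+O(1)$. For $k\le j\le k+B$, this yields

$$(1/2-o(1))\,b\ell R\le\Delta^2\le b\ell R,\qquad R-h_j=(j-u+o(1))\Delta,\qquad s_jR\le3\Delta. \tag{4}$$

Let $G_j$ be the expectation of $w_j$ under $\mu_p$. Since $e^{-sR}\le Ee^{-sZ}\le e^{-sR+s^2R/2}$, we obtain for these $j$

$$\gamma n^{b(u-j)-o(1)}\le G_j\le\gamma n^{b(u-j+1)+o(1)}\ \text{ if }j\ge1,\qquad G_j=\Theta(\gamma)\ \text{ if }j=0. \tag{5}$$

Let $P_j$ be the probability of the prefix $1^j0^m$, and let $Q_j:=P_jG_j$. On the strings with this prefix, define the distribution $\nu_j(x):=\mu_p(x)w_j(x)/Q_j$. Under $\nu_j$, the bits are independent. A payload bit is zero with odds $e^{-s_j}r_i/(1-r_i)$, and the clock bits after the prefix keep their usual distribution.

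An *ideal step* from level $k$ accepts a solution from $\nu_j$ and assigns it level $j$ with probability $Q_j$, for $j=k,\dots,k+B$. Otherwise it accepts nothing. The pheromones are then updated as usual. If the $Q_j$ add up to more than $1/2$, we scale them down to sum $1/2$. By (5), this does not happen in regular states.

**Lemma 2** *In a regular state reached after polynomially many steps, a step of MMAS on $g$ and an ideal step have total variation distance $O(n^{-\alpha-2})$.*

**Proof:** Every solution has probability at most $\prod_i(1-r_i/2)\le e^{-R/2}$, with the product taken over the payload. We can thus neglect repeated solutions and regard $U_x$ as fresh. Two differences remain.

First, the real step may reach a level $j>k+B$. By (4) and Chernoff bounds, $Z(x)\ge R-B\Delta/3$ except with probability $n^{-bB^2/37}\le n^{-\alpha-2}$. In that case $Z(x)-h_j\ge0.6B\Delta$, so $w_j(x)\le n^{-bB/2}\le n^{-\alpha-2}$. Each $x$ matches at most one prefix.

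Second, the real step uses $\min\{1,w_j(x)\}$ in place of $w_j(x)$ for $k\le j\le k+B$. The inequality $w_j(x)>1$ requires $Z(x)<h_j-5\varepsilon\ell/s_j$. By (4), $h_j\le R+3\Delta$, and the mean of $Z$ under $\nu_j$ lies in $[R-3\Delta,R]$. So $Z$ has to fall at least $4\varepsilon\Delta/b$ below its mean. Under $\nu_j$, this has probability at most $n^{-3\varepsilon^2/b}\le n^{-\alpha-2}$. ∎

Consider the first $\lceil n^{-0.1}/\rho\rceil$ steps of the real run. All pheromones are $1/2+O(n^{-0.1})$. The argument of Theorem 2, applied to the ones and to the zeros of the payload, shows that w.h.p. $R$ changes by $O(\rho\sqrt{n\ell})$ per step. Hence $u=-2B+o(1)$.

Until some level is reached, the estimates of Lemma 2 with $k=0$ describe the new solutions with $g(x)\ge0$. Here $Q_0=\Theta(\gamma2^{-m})\ge\rho n^{0.15}$, while $Q_j=O(n^{-\alpha-2})$ for $1\le j\le B$. Up to an error probability of $o(1)$, level 0 is therefore entered during these steps, with a solution drawn from $\nu_0$.

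The *ideal process* starts with this acceptance and continues with ideal steps. From now on, one step takes $\rho$ units of *time*, and the process starts at time 0. An *epoch* consists of all updates with one accepted solution. If there are $D$ of them, its duration is $\rho D$.

Let $\omega:=n^{-\varepsilon/20}$. We stop the process when it accepts a solution of level at least $K$. We also stop it, and speak of a *failure*, as soon as one of the following happens on a lower level:

- the state is not regular;
- the time exceeds $\sqrt n$;
- the squared durations of the epochs so far, including the current one, add up to more than $\omega^2$.

We first show that the payload moves almost deterministically until the process stops.

**Lemma 3** *W.h.p. the following statements hold, with uniform error terms, up to and including the moment of stopping.*

*(a) All payload bits have $r_i\le1/2+o(1)$, and their variances $r_i(1-r_i)$ add up to $(1+o(1))V(R)$.*

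*(b) In every interval comprising time $\tau_0$ on level 0 and time $\tau_1$ on higher levels, $u$ increases by $(1+o(1))(\beta\tau_0+\tau_1)+o(1)$.*

*(c) Clock bit $i$ has $p_i=1/2+o(1)$ until a level of at least $i-m-B$ is reached.*

**Proof:** Let $\eta:=\omega\ell^4$. Consider an epoch on level $k<K$ with accepted solution $y$, and put $s:=s_k$ and $\xi_i:=1-y_i$. We define its length $D$ without regard to stopping and let $\delta:=\delta(\min\{D,\lfloor\omega/\rho\rfloor\})\le\omega$. The truncation has no effect on epochs completed before stopping. Let $E^*$ denote expectation given the past and the level of the epoch, but not $y$. The quantities $r_i$, $R$ and $\Delta$ refer to the start of the epoch.

*Drift in one epoch.* We must take into account that $\delta$ depends on $y$. Flipping payload bit $i$ of $y$ changes $r_i$ by at most $\omega$ during the first $\lfloor\omega/\rho\rfloor$ updates. This bit enters $G_j$ through the factor $1-r_i(1-e^{-s_j})$, and $s_j=O(\ell s)$ for $j\le k+B$. So each acceptance probability changes by a factor $1+O(\ell s\omega)$. These probabilities are at most $1/2$, hence the same holds for $-\ln\Pr(D\ge d\mid y)$ when $d\le\omega/\rho$.

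It follows that $\Pr(D\ge d\mid y)$ either changes by a factor $1+O(\ell^3s\omega)$ or is at most $e^{-\ell^2/2}$ both before and after the flip. Since

$$E^*(\delta\mid y)=\sum_{1\le d\le\omega/\rho}\rho(1-\rho)^{d-1}\Pr(D\ge d\mid y)\ge\rho,$$

the flip changes $E^*(\delta\mid y)$ by a factor $1+O(s\eta)$. If we weight the distribution of $y$ by this expectation, bit $i$ is thus zero with odds $e^{-s(1+O(\eta))}r_i/(1-r_i)$. As $s\le\eta$, we conclude that

$$E^*\big(\delta(r_i-\xi_i)\big)=(1+O(\eta))\,s\,r_i(1-r_i)\,E^*\delta. \tag{6}$$

*Concentration.* Let each epoch determine a variable $X$ with $|X|\le\delta$. For $|z|\le1/2$, we have $e^{z-z^2}\le1+z$. Hence, for $\lambda=\pm1/(2\omega)$,

$$\exp\Big(\sum\big(\lambda(X-E^*X)-\lambda^2X^2\big)\Big)$$

is a supermartingale, where the sum runs over the epochs so far. The epochs completed before stopping satisfy $\sum X^2\le\omega^2$. By the maximal inequality, with probability at least $1-2e^{-\ell^2}$, every interval of such epochs satisfies

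$$\sum(X-E^*X)=O(\omega\ell^2). \tag{7}$$

We use (7) for $O(n)$ choices of $X$. Note that the borders change each $r_i$ by $O(n^{-1/2})$ in total, and that part of an epoch changes it by $O(\omega)$.

*Statement (c).* Below level $i-m-B$, the value $\xi_i$ has mean $r_i$ and is independent of $D$. Apply (7) to $X=\delta(r_i-\xi_i)$.

*Statement (a).* Apply (7) to $\delta(r_i-\xi_i)$ and to $\delta sr_i(1-r_i)$. By (6), over any interval of completed epochs, $r_i$ decreases by

$$(1+O(\eta))\sum\delta s\,r_i(1-r_i)+O(\eta). \tag{8}$$

Let $\sigma$ be the sum of $\delta s$ over the epochs so far. The function $\psi(\sigma)=1/(1+e^\sigma)$ solves $\psi'=-\psi(1-\psi)$. It therefore also satisfies (8), the discretization error being $O(\sum\delta^2)$. The sum in (8) is $O(1)$, so the discrete Gronwall inequality gives $r_i=\psi(\sigma)+O(\eta e^\sigma)$.

Until $\sigma$ first exceeds $\frac12\ln(1/\eta)$, this error is $O(\sqrt\eta)$. At that point $r_i$ and $\psi(\sigma)$ are both $O(\sqrt\eta)$, and by (8) they remain so. Thus $r_i=\psi(\sigma)+o(1)$ throughout. In particular $1-r_i=(1+o(1))(1-R/M)$, which proves (a).

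*Statement (b).* By (4) and Chernoff bounds, $|R-Z(y)|\le\ell\Delta$ except with probability $e^{-\Omega(\ell^3)}$. W.h.p. this holds in all epochs. Using (1) and $u''=O(1/(R\Delta))$, a completed epoch then increases $u$ by

$$\delta\,\frac{R-Z(y)}{\Delta}+O(\delta n^{-0.19}).$$

Summing (6) over the payload and using (a), the first term has conditional expectation $(1+o(1))\beta_kE^*\delta$.

Now apply (7) to $\beta_k\delta$ and to $\delta(R-Z(y))/(\ell\Delta)$. We replace the latter by 0 if $|R-Z(y)|>\ell\Delta$, which changes its expectation by a superpolynomially small amount. Over an interval of completed epochs, $u$ therefore increases by $(1+o(1))\sum\beta_k\delta+O(\omega\ell^3)$. Finally, $\delta=(1+O(\omega))\rho D$, and part of an epoch changes $u$ by $O(\omega\ell)$. ∎

It remains to show that the clock keeps pace with the payload and keeps the epochs short.

**Lemma 4** *W.h.p. the ideal process does not fail and stops by time $(1+o(1))K$.*

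**Proof:** We assume the statements of Lemma 3 and the following two events.

(i) No level $j\ge1$ is entered while $u<j-B$.

(ii) In any sequence of consecutive steps without an acceptance, the acceptance probabilities add up to less than $\ell^2$. The same holds for increases of the level.

There are $O(n^{\alpha+1/2})$ steps. So (i) holds w.h.p. by (5), and (ii) holds w.h.p. by the waiting-time bound.

By (i) and Lemma 3(b), we have $u\ge k-2B-o(1)$ on level $k$. Moreover, level 0 is not left before time $(1-o(1))B/\beta\ge0.3\varepsilon\ell$.

*The level keeps pace.* We claim that $u<k+1$ always holds on level $k<K$. Consider a first violation and put $j:=k+1$, so that $u=j+o(1)$. Before this moment, the level has always been at least $\lfloor u\rfloor$. Level 0 has therefore lasted at most $(1+o(1))(2B+1)/\beta\le\varepsilon\ell$. During the last $1/4$ unit of time, we had $u\ge j-1/2$ and the level was $j-1$. We bound $P_j$ from below during this period.

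For $1\le i<j$, level $i$ or higher was reached at least $(j-i)/3$ units of time earlier. Since then, bit $i$ has been rewarded as a one. If $i+m>j$, bit $i+m$ has been rewarded as a zero. The bits $j+1,\dots,m$, if any, have been rewarded as zeros since time 0, that is, for at least $0.3\varepsilon\ell$ units. So all prefix bits other than $j$ and $j+m$ are correct with probability at least

$$(1-1/n)^n\,(1-n^{-0.3\varepsilon})^m\prod_{i\ge1}(1-e^{-i/3})^2=\Omega(1).$$

By Lemma 3(c), $p_j$ was $1/2+o(1)$ at a moment with $u\ge j-m-O(1)$. Likewise, $r_{j+m}$ was $1/2+o(1)$ at a moment with $u\ge j-O(1)$. The times elapsed since then are at most $\varepsilon\ell+(1+o(1))m$ and $\varepsilon\ell+O(1)$, respectively. In time $\tau$, each of $p_i$ and $r_i$ retains at least the fraction $e^{-(1+o(1))\tau}$ of its value. Hence $P_j\ge n^{-1/2-3\varepsilon-o(1)}$.

By (5), $Q_j\ge\rho n^\varepsilon$ throughout these $\Omega(1/\rho)$ steps. This contradicts (ii) and proves the claim.

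Together with Lemma 3, the claim shows that the state stays regular. It also shows that level 0 lasts at most $\varepsilon\ell$, that every other level lasts $O(1)$, and that the total time is at most $(1+o(1))K<\sqrt n$. This excludes the first two kinds of failure.

*New clock bits are rare.* Suppose that level $j\ge1$ is entered at time $\tau$. We show that at this moment

$$p_j\le a(\tau):=\begin{cases}n^{-\varepsilon/4}&\text{if }\tau\le2\ell,\\ n^{-1/2-\varepsilon/2}&\text{if }\tau>2\ell.\end{cases}$$

If $j\le m$, bit $j$ has been rewarded as a zero since time 0, and $\tau\ge0.3\varepsilon\ell$. If $j>m$, it has been rewarded as a zero since $u$ reached $j-m$. By (i), this was at least $(1-o(1))(m-B)$ units earlier, which gives the smaller bound. Finally, $\tau>2\ell$ implies $u>m$ and hence $j>m$.

Let $Y$ be the sum of $\rho a(\tau)/Q_j$ over all entries into levels $j\ge1$, where $Q_j$ is evaluated at the step of entry. As level $j$ is entered with probability $Q_j$, a step at time $\tau$ contributes at most $B\rho a(\tau)$ to $Y$ in expectation. Hence $EY=O(\ell n^{-\varepsilon/4}+n^{-\varepsilon/2})$, without any conditioning, and w.h.p. $Y\le n^{-\varepsilon/5}$.

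*Epochs are short.* Consider a level $1\le j<K$ that is entered at time $\tau$ with $Q_j=Q$. After $d$ updates on this level, $p_j\ge\min\{\rho d,1\}/2$, and the other factors of $P_j$ have not decreased. By (5) and Lemma 3(b), $G_j$ is at least $n^{-2b}$ times its value at entry. The next step therefore accepts with probability at least

$$\rho H\min\{\rho d,1\},\qquad H:=\frac{Q}{2n^{2b}\rho\,a(\tau)}.$$

Take an epoch, possibly unfinished, that consists of the updates $d_1+1,\dots,d_2$ on this level, and let $D=d_2-d_1$. By (ii),

$$\tfrac12H\rho D\min\{\rho d_2,1\}\le\sum_{d=d_1+1}^{d_2}\rho H\min\{\rho d,1\}\le2\ell^2.$$

It follows that

$$(\rho D)^2\le\frac{4\ell^2}{H}\sum_{d=d_1+1}^{d_2}\Big(\frac1d+\rho\Big).$$

The level has $O(1/\rho)$ updates, so its squared durations add up to $O(\ell^3/H)$. All levels $j\ge1$ together contribute $O(\ell^3n^{2b}Y)=o(\omega^2)$.

On level 0, $P_0$ does not decrease, so $Q_0\ge\rho n^{0.14}$ throughout. By (ii), each epoch there has duration at most $2\ell^2n^{-0.14}$. Level 0 thus contributes $O(\ell^3n^{-0.14})=o(\omega^2)$. This excludes the third kind of failure. ∎

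### 4.3 Reaching the Optimum

**Proof of Theorem 5:** By Lemma 2, the real and the ideal process can be coupled to agree w.h.p. until stopping. By Lemma 4, a solution of level at least $K$ is then found within $O(K/\rho)=O(\sqrt{n/\ell}/\rho)$ steps. It is drawn in a regular state of level at least $K-B$, where $R=(1+o(1))n^{0.4}$. W.h.p. it has at most $2n^{0.4}+J-K\le n^{0.45}$ zeros. By this time, the run on $f$ has reached the region where $f(x)=n+|x|$.

The rest is a fitness-level argument like the one of Kötzing, Neumann, Sudholt, and Wagner (2011, Corollary 5). Suppose that the best-so-far solution has $z$ zeros, where $1\le z\le n^{0.45}$. For all $n$ bits, write $r_i=1/n+(1-2/n)r_i'$. Constructing a solution amounts to drawing zeros with probabilities $r_i'$ and then flipping each bit with probability $1/n$.

An update takes $|r'|$ to at most $(1-\rho)|r'|+\rho z(1+2/n)$. After $\lceil2\ell/\rho\rceil$ updates, we thus have $|r'|\le z+o(1)$ from any starting state. If a sum of independent indicators has an integer mean, this mean is a median (Jogdeo and Samuels, 1968). So the first stage yields at most $z$ zeros with probability at least $1/2-o(1)$. The second stage then yields fewer than $z$ zeros with probability $\Omega(z/n)$.

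The expected number of remaining steps is therefore

$$\sum_{z\le n^{0.45}}O(\ell/\rho+n/z)=O(n^{0.45}\ell/\rho+n\ell)=o\big(\sqrt{n/\ell}/\rho\big).$$

Markov's inequality completes the proof. ∎

Combining Theorems 2, 4 and 5, we can compare the two algorithms in their best cases.

**Corollary 2** *Let $\rho=n^{-\alpha}$ for a constant $\alpha>1/2$. Among all functions with a unique optimum, the smallest median optimization time of MMAS is $\Theta(\sqrt{n/\log n}/\rho)$.*

*If also $\alpha<1$, this time is smaller by a factor of $\Omega(n^{(1-\alpha)/2}/\log^2n)$ than the median time of MMAS\* on any function with a unique optimum, and than the median time of MMAS on any strictly monotone function.*

For constant $\alpha\le1/2$, we have $\sqrt{n/\log n}/\rho=o(n)$. By Theorem 1, the first statement does not extend to any such $\alpha$.

## 5 Conclusions

We have determined the best-case median runtime of MMAS up to a constant factor for $\rho=n^{-\alpha}$ with constant $\alpha>1/2$. For MMAS\*, no evaporation factor and no function with a unique optimum gives expected time $o(n\log n)$. Accepting ties does more than let the algorithm cross plateaus. It allows the pheromones to average over many solutions, and for $1/2<\alpha<1$ this gives a speed that strict replacement cannot reach on any function with a unique optimum.

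Several questions remain open. We have not shown that Theorem 4 is tight, and our bounds do not decide the term $n/\rho$ that Neumann, Sudholt, and Witt (2007) conjectured for OneMax. For MMAS on arbitrary functions with a unique optimum, Theorems 1 and 2 fall short of $\Omega(n\log n)$ when $\rho\sqrt n$ lies between $(\ln n)^{-3/2}$ and $7(\ln n)^{1/2}$. The best case of MMAS for $0<\alpha\le1/2$ also remains to be determined.
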